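\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\DM}{\ensuremath{\mathtt{DM}}}
\newcommand{\Alg}{\ensuremath{\mathtt{Alg}}}
\newcommand{\CritG}{\ensuremath{\mathrm{C}_{\mathit{g}}}}
\newcommand{\CritB}{\ensuremath{\mathrm{C}_{\mathit{b}}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\best}{\operatorname{best}}

\begin{document}

\title{The Price of Nearly Stable Secretaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stable secretaries problem of Babichenko et al., ranked applicants are
assigned online to ranked positions, and an individual is satisfied if it is
matched and belongs to no blocking pair.
The benchmark is $n$, the size of the smaller side.
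Under a uniformly random arrival order, a constant approximation ratio is
known for either side.
We ask what it takes to bring this ratio close to $1$.
For the smaller side, and for both sides of a balanced market, the ratio never
exceeds $3/4+1/(4n^2)$.
To satisfy $(1-\epsilon)n$ positions in expectation with $n$ applicants,
$\Theta\big(n\,\epsilon^{-1.988\ldots}\log^{-1.353\ldots}(1/\epsilon)\big)$
positions are necessary and sufficient, for all $1/n\le\epsilon\le1/2$.
A surplus of applicants is exponentially more effective:
with $n$ positions and $\lambda n$ applicants, where $\lambda\to\infty$ and
$n\ge\lambda^2$, the optimal ratio for the applicants is
$1-e^{-(2+o(1))\lambda}$.
We also prove the conjecture of Babichenko et al.\ that in large balanced
markets, an algorithm that is optimal for the positions must sometimes leave a
position vacant.
\end{abstract}

\maketitle

\section{Introduction}
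The classic secretary problem has one vacancy, and an applicant is either hired
or turned away.
Babichenko, Emek, Feldman, Patt-Shamir, Peretz, and Smorodinsky \cite{BEF}
introduced a version with many vacancies of differing attractiveness.
Each applicant is compared with the earlier ones and must then be placed, or
rejected, for good.
The outcome is judged by the stability notion of Gale and Shapley \cite{GS}:
one counts the positions, or the applicants, that are matched and are not part
of a blocking pair.

The main positive result of \cite{BEF} is that under a random arrival order,
either count can be brought within a constant factor of its value in a stable
matching.
Their algorithm attains the ratio $1/5-o(1)$ in balanced markets, and
unbalanced markets are reduced to balanced ones at the cost of another
constant.
They give no accompanying impossibility result, which leaves open whether a
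large market can be matched almost stably.

We show that this is possible only for the larger side of a very unbalanced
market, and we determine how large the imbalance has to be.
The two criteria, which are symmetric in the offline problem, turn out to
behave quite differently.
Losing only an $\epsilon$ fraction of the benchmark requires a surplus factor
that is logarithmic in $1/\epsilon$ for the applicants, but almost quadratic in
$1/\epsilon$ for the positions.

\subsection{The Model.}
We use the model and terminology of \cite{BEF}.
Positions are called \emph{girls} and applicants are called \emph{boys}.
The girl set $G$ and the boy set $B$ each carry one total preference order,
shared by all members of the other side.
We name the girls $1,\dots,|G|$ from worst to best.
The decision maker \DM{} knows $|G|$ and $|B|$ and may toss coins.
The boys arrive at times $1,\dots,|B|$, and throughout this paper their order
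is uniformly random.
On each arrival, \DM{} learns how the new boy compares with the earlier ones
and irrevocably either matches him to a \emph{free} (not yet matched) girl or
leaves him unmatched.

Any partner is better than none.
A girl and a boy \emph{block} if each prefers the other to their own outcome.
An individual is \emph{satisfied} if it is matched and in no blocking pair.
Criterion \CritG{} counts the satisfied girls and criterion \CritB{} counts the
satisfied boys.
In a stable matching both counts equal $n=\min\{|G|,|B|\}$.
We write $\rho_g(|G|,|B|)$ and $\rho_b(|G|,|B|)$ for the optimal expected
counts divided by $n$.
An algorithm is \emph{conservative} if it always matches $n$ pairs.

\subsection{Our Contribution.}
Table~\ref{table:results} summarizes our bounds.
The main result concerns a surplus of girls.
For every $1/n\le\epsilon\le1/2$, the number of girls needed to approximate
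\CritG{} within ratio $1-\epsilon$ with $n$ boys is
\[
\Theta\!\left(\frac{n}{\epsilon^{\mu-1}\ln^{\nu}(1/\epsilon)}\right),
\qquad \mu=2.988\ldots,\quad \nu=1.353\ldots
\]
(Theorem~\ref{theorem:girls}).
The two exponents come from the height of a random binary search tree, and the
lower and upper bounds differ only by a universal constant factor.

With $n$ girls and $\lambda n$ boys, where $\lambda$ is large and
$n\ge\lambda^2$, the optimal ratio for \CritB{} is $1-e^{-(2+o(1))\lambda}$
(Theorem~\ref{theorem:boys}).
In large markets, the surplus factor needed for ratio $1-\epsilon$ is therefore
$(\frac12+o(1))\ln(1/\epsilon)$.

When the side being counted has no surplus, the ratio is at most $3/4+1/(4n^2)$
(Theorem~\ref{theorem:short}).
We do not claim that $3/4$ is tight.
Finally, we prove Conjecture~2.2 of \cite{BEF}:
in every sufficiently large balanced instance, no conservative algorithm is
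optimal for \CritG{} (Theorem~\ref{theorem:conservative}).

\begin{table}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & \CritG{} & \CritB{} \\ \hline
$|G|=\lambda|B|$
& $\Theta(\lambda^{-0.502\ldots}\ln^{-0.680\ldots}\lambda)$
  [\ref{theorem:girls}]
& $\ge 1/4$ [\ref{theorem:short}] \\ \hline
$|G|=|B|$
& $\ge 1/4$ [\ref{theorem:short}]
& $\ge 1/4$ [\ref{theorem:short}] \\ \hline
$|B|=\lambda|G|$
& $\ge 1/4$ [\ref{theorem:short}]
& $e^{-(2+o(1))\lambda}$ [\ref{theorem:boys}] \\ \hline
\end{tabular}
\end{center}
\caption{\label{table:results}%
The optimal loss $1-\rho$ under a random arrival order, for large $\lambda$
and $n\to\infty$. Brackets give theorem numbers.}
\end{table}

\subsection{Related Work.}
Assadi, Balkanski, and Paes Leme \cite{ABP} study the same arrival model with
the objective of minimizing inversions.
They observe that placing each applicant in the middle of the available
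interval builds a random binary search tree, so that slightly fewer than $n^3$
positions suffice to avoid all inversions with high probability.
Our algorithm for a surplus of girls uses this bisection rule, together with
the idea of \cite{BEF} of parking a sample of boys where they block nobody.
We add local resampling and a matching lower bound for all algorithms.

The height of a random binary search tree was determined to first order by
Devroye \cite{Dev} and to within a constant by Reed \cite{Reed}, whose theorem
we use.
The continuous-time embedding of the tree goes back to Pittel \cite{Pit}.
The recursion in Lemma~\ref{lemma:bisection}, and monotonicity properties of
the kind used there, are studied by Drmota \cite{Drm}.
The change of measure and the curved barrier in Lemma~\ref{lemma:barrier}
follow the usual approach to extremes of branching processes \cite{Bra,AR}.

Closest to Theorem~\ref{theorem:boys} is the work of Jain, King, and Mizgerd
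\cite{JKM}.
They show that $(\frac12+o(1))n\ln n$ uniform samples from $[0,1]$ are needed,
in expectation, to fill an array of length $n$ that must stay sorted at all
times.
Our algorithm borrows their rule of filling blocks from both ends, and our
lower bound can be viewed as a level-by-level version of their potential.
Our setting is harder in both directions.
The algorithm sees only relative ranks, and the lower bound must allow
placements that are out of order.

In offline markets with random preferences, imbalance strongly favors the
smaller side \cite{AKL}.
Here it is the larger side whose count approaches the benchmark.

\section{General Observations}
A girl is satisfied if and only if she is matched and every boy better than her
partner is matched to a better girl.
The symmetric statement holds for boys.
Call a set of matched pairs \emph{monotone} if, within it, better girls have
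better partners.
The pairs of the satisfied girls form a monotone set, and so do the pairs of
the satisfied boys.
A girl is \emph{satisfied at time $t$} if she is satisfied with respect to the
first $t$ boys.
A matched girl who is unsatisfied at some time remains unsatisfied.

The first $t$ boys cut the preference order into $t+1$ \emph{gaps}.
The next boy lands in each gap with probability $1/(t+1)$, independently of the
past, and cuts it in two.
When convenient, we let this process continue beyond time $|B|$.
The proof of the following observation is in Appendix~\ref{appendix}.

\begin{observation}\label{observation:urn}
Fix a gap at time $t\ge1$, and let $q_u$ be the number of gaps into which it
has been cut by time $u\ge t$.
Then $\Pr(q_u=1)=t/u$, $\Ex[q_u]\le u/t$, and $\Ex[q_u^2]\le2(u/t)^2$.
\end{observation}

Enlarging the opposite side of the market does not help the smaller side.

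\begin{lemma}\label{lemma:reduce}
If $m\ge n$, then $\rho_g(n,m)\le\rho_g(n,n)$ and $\rho_b(m,n)\le\rho_g(n,n)$.
\end{lemma}
\begin{proof}
An algorithm for $n$ girls and $m$ boys can be simulated on $n$ boys by
inserting, at random times and in random order, $m-n$ fictitious boys who are
worse than all real ones.
If a girl is satisfied in the simulation, then at most $n-1$ boys are better
than her partner.
Hence he is real, and she is satisfied in the real instance.

With $m$ girls and $n$ boys, a satisfied boy is matched to one of the $n$ best
girls.
Deleting the other girls keeps him satisfied, so $\rho_b(m,n)\le\rho_b(n,n)$.
By \cite[Lemmas 2.1 and 2.6]{BEF}, criterion \CritB{} has an optimal
conservative algorithm, and in balanced instances conservative algorithms
attain the same ratios for \CritB{} as for \CritG{}.
Thus $\rho_b(n,n)\le\rho_g(n,n)$.
\end{proof}

\section{A Surplus of Girls}
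Let $\alpha=4.311\ldots$ be the root of $\alpha\ln(2e/\alpha)=1$ that exceeds
$2$, and put
\[
\theta=\ln(\alpha/2)=1-1/\alpha=0.768\ldots,\qquad
\beta=3/(2\theta)=1.953\ldots
\]
Let $\mu=\alpha\ln2$ and $\nu=\beta\ln2$.
For $x\ge0$ and $N\ge1$, define
\[
h(x)=\alpha x-\beta\ln(1+x),\qquad
W(N)=2^{h(\ln N)}=\frac{N^{\mu}}{(1+\ln N)^{\nu}}.
\]
The function $h$ is convex, with $h(0)=0$ and $2\le h'\le\alpha$.
Hence $W$ is increasing, $W(N)\ge N$, and
\begin{equation}\label{equation:W}
W(N)\,W(N')\le W(NN')\le N^{\mu}\,W(N').
\end{equation}

\begin{theorem}\label{theorem:girls}
For every $n$ and every $1/n\le\epsilon\le1/2$, the least $m\ge n$ such that
$\rho_g(m,n)\ge1-\epsilon$ is $\Theta(\epsilon n\,W(1/\epsilon))$.
The implied constants are universal.
\end{theorem}

The two directions are Lemmas \ref{lemma:girls-negative} and
\ref{lemma:girls-positive}.

\subsection{The Lower Bound}

\begin{lemma}\label{lemma:girls-negative}
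If $1/n\le\epsilon\le1/2$, $m\ge n$, and $\rho_g(m,n)\ge1-\epsilon$, then
$m=\Omega(\epsilon n\,W(1/\epsilon))$.
\end{lemma}

We will look at the gaps at time about $10\epsilon n$.
Many of them must be handled with no mistake at all, and we first show that for
this task nothing beats bisection.

Slow the arrivals down by a clock:
between boys $t$ and $t+1$, wait for an independent exponential period of rate
$t+1$.
Every gap then receives a boy at rate $1$.
The successive cuts of a fixed gap form a binary tree that starts as a single
leaf of depth $0$, and whose leaves split independently at rate $1$ (a Yule
tree).
Let $F_d(x)$ be the probability that all its leaves have depth at most $d$
after $x$ clock units.
With $F_{-1}=0$, conditioning on the first split gives
\begin{equation}\label{equation:F}
F_d'=F_{d-1}^2-F_d,\qquad F_d(0)=1\qquad(d\ge0).
\end{equation}

Suppose that the lower and upper endpoints of a gap are boys matched to girls
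$i$ and $i'$, where $i<i'$.
We call $i'-i$ the \emph{width} of the gap.
The gap remains \emph{clean} as long as all boys who land in it are matched and
their pairs, together with those of the two endpoints, form a monotone set.

\begin{lemma}\label{lemma:bisection}
For every algorithm and every history, a gap of width at most $2^d$ remains
clean for the next $x$ clock units with probability at most $F_d(x)$.
\end{lemma}
\begin{proof}
Put $\varphi_d=F_{d-1}^2/F_d$, so that $(\ln F_d)'=\varphi_d-1$ by
\eqref{equation:F}.
For $d\ge1$ we have $(\ln\varphi_d)'=2\varphi_{d-1}-\varphi_d-1$.
Thus $v=1/\varphi_d$ solves $v'=1+(1-2\varphi_{d-1})v$ with $v(0)=1$, that is,
\[
\frac1{\varphi_d(x)}
=e^{\int_0^x(1-2\varphi_{d-1})}
+\int_0^x e^{\int_y^x(1-2\varphi_{d-1})}\,\mathrm{d}y.
\]
The right-hand side decreases when $\varphi_{d-1}$ increases.
Since $\varphi_1\ge\varphi_0=0$, induction gives $\varphi_{d+1}\ge\varphi_d$
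for all $d$.
For $d\ge1$ this reads
\begin{equation}\label{equation:concave}
\ln F_{d+1}-\ln F_d\le2(\ln F_d-\ln F_{d-1}).
\end{equation}

For real $K=2^d(1+\sigma)$ with $d\ge0$ and $0\le\sigma\le1$, define
\[
\Phi(K,x)=F_d(x)^{1-\sigma}F_{d+1}(x)^{\sigma}.
\]
As a function of $K$, $\ln\Phi$ is piecewise linear and nondecreasing, and by
\eqref{equation:concave} it is concave.
If $K\ge2$ and $1\le j\le K-1$, then the AM--GM inequality and concavity give
\begin{align*}
1+\partial_x\ln\Phi(K,x)
&=(1-\sigma)\varphi_d+\sigma\varphi_{d+1}
\ge\varphi_d^{1-\sigma}\varphi_{d+1}^{\sigma}\\
&=\frac{\Phi(K/2,x)^2}{\Phi(K,x)}
\ge\frac{\Phi(j,x)\,\Phi(K-j,x)}{\Phi(K,x)}.
\end{align*}
For $K=1$, the left-hand side is $0$.

If the gap is still clean after $u\le x$ clock units, let $K_1,K_2,\dots$ be
the widths of its parts and set $P_u=\prod_i\Phi(K_i,x-u)$.
Otherwise set $P_u=0$.
Part $i$ receives a boy at rate $1$.
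Whatever \DM{} then does, the factor of this part is replaced either by $0$ or
by $\Phi(j,x-u)\Phi(K_i-j,x-u)$ for some $1\le j\le K_i-1$.
Between arrivals, the logarithm of the factor changes at rate
$-\partial_x\ln\Phi(K_i,x-u)$.
By the last display, every part contributes a nonpositive drift to $P_u$.
The process is bounded and has a bounded number of jumps, so it is a
supermartingale.
Finally, $P_x$ is the indicator of the gap remaining clean, and
$P_0\le F_d(x)$.
\end{proof}

Reed \cite{Reed} proved that the height $H_j$ of a binary search tree built
from $j$ randomly ordered keys satisfies
\begin{equation}\label{equation:reed}
\Ex[H_j]=\alpha\ln j-\beta\ln\ln j+O(1),\qquad
\operatorname{Var}(H_j)=O(1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lemma:girls-negative}]
Since $m\ge n$, we may assume that $\epsilon$ is below a small constant.
Put $r=\epsilon n\ge1$ and $s=\lceil10r\rceil$, and define $d$ and $x$ by
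\[
d=\lceil\log_2(4m/s)\rceil,\qquad
e^x=\frac{n+1}{8(s+1)}\ge\frac1{96\epsilon}.
\]
Call a boy who has arrived \emph{lost} if he is not the partner of a currently
satisfied girl.
Lost boys stay lost.
Fix an algorithm that loses at most $r$ boys in expectation.

Consider the gaps at time $s$ that lie between two boys who are not lost.
Their expected number is at least $s-1-2r$.
Their widths sum to at most $m$, so at most $s/4$ of them are wider than $2^d$.
Call the others \emph{narrow}.
The expected number of narrow gaps is at least $3s/4-1-2r\ge4.5r$.

Condition on the history up to time $s$, and leave the boys after the $n$th
unmatched.
After $x$ more clock units, the expected total number of gaps is
$(s+1)e^x=(n+1)/8$.
Hence the probability that more than $n$ boys have arrived is at most $1/8$.
By Lemma~\ref{lemma:bisection}, a narrow gap is therefore clean at time $n$
with probability at most $F_d(x)+1/8$.

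If a narrow gap is not clean at time $n$, then one of its endpoints or one of
the boys inside it is lost.
A boy plays this role for at most two gaps.
If $F_d(x)\le3/8$, the expected number of lost boys would thus be at least
$4.5r/4>r$.
We conclude that $F_d(x)>3/8$.

After $x$ clock units, the number of leaves of the Yule tree is geometric with
mean $e^x$.
So with probability at least $7/8$ the tree has undergone at least
$j=\lfloor e^x/8\rfloor$ splits, and its first $j$ splits form a random binary
search tree.
It follows that $\Pr(H_j\le d)>1/4$.
By \eqref{equation:reed} and Chebyshev's inequality, $d\ge h(x)-O(1)$.
Using \eqref{equation:W}, we get
$8m/s\ge2^d=\Omega(W(e^x))=\Omega(W(1/\epsilon))$.
\end{proof}

\subsection{The Algorithm}

\begin{lemma}\label{lemma:girls-positive}
If $1/n\le\epsilon\le1/2$, then $\rho_g(m,n)\ge1-\epsilon$ for some $m\ge n$
with $m=O(\epsilon n\,W(1/\epsilon))$.
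\end{lemma}

Set the $n$ best girls aside.
To \emph{discard} a boy means to match him to one of them.
The remaining boys will be matched monotonically to the other girls, and all
their partners will then be satisfied.

For integers $d$ and $1\le t\le n$, a \emph{$(d,t)$-cell} is a gap at time $t$
together with an interval of $2^d-1$ free girls (no girls if $d\le0$).
A strategy for the cell discards some of the boys who later land in the gap and
matches the rest monotonically to the girls of the cell.
It uses only its own coins and the arrival times and relative order of these
boys.
The law of this information depends only on $t$ and $n$, so disjoint cells can
be served side by side.
Let $c(d,t)$ be the least expected number of discarded boys, and define the
\emph{load} of the cell by
\[
\Lambda(d,t)=2^{-d}\,W(n/t).
\]

\begin{lemma}\label{lemma:cell}
There is a universal constant $\Gamma\ge1$ such that
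$c(d,t)\le\Gamma\Lambda(d,t)$ for all $n$, $d$, and $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:girls-positive}]
Let $s=\lceil\epsilon n/2\rceil$, and let $d$ be the least integer with
$2^d\ge48\Gamma W(1/\epsilon)$.
Discard the first $s-1$ boys.
When boy $s$ arrives, allocate one girl to him and $2^d-1$ girls to each of the
$s+1\le3\epsilon n$ gaps, in order of preference.
Serve the resulting cells optimally.
Since $W(n/s)\le W(2/\epsilon)\le8W(1/\epsilon)$, the expected number of
discarded boys is at most
\[
\epsilon n/2+3\epsilon n\cdot\Gamma\,2^{-d}\cdot8W(1/\epsilon)\le\epsilon n.
\]
At most $n+(s+1)2^d=O(\epsilon n\,W(1/\epsilon))$ girls are needed.
\end{proof}

The strategy behind Lemma~\ref{lemma:cell} bisects a cell for as long as a
bound on its load stays at most $1$.
A heavily loaded cell discards a few boys and uses them to redistribute its
girls.
The next lemma bounds how often bisection has to stop.

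\begin{lemma}\label{lemma:barrier}
Let $x>0$, let $d$ be an integer, and suppose that $z=d-h(x)\ge0$.
Let $T_j=E_1+\dots+E_j$, where the $E_i$ are independent exponential variables
of rate $1$, and put $x_j=x-T_j$.
Let $J$ be the least $j$ with $x_j\ge0$ and $d-j<h(x_j)$, or $\infty$ if there
is none.
Then
\[
\sum_{j\ge1}2^j\Pr(J=j)\le C_1 2^{-z}
\]
for a universal constant $C_1\ge1$.
\end{lemma}

The proof uses a ballot estimate of a familiar type (see, e.g., \cite{PP}),
which we prove in Appendix~\ref{appendix}.

\begin{observation}\label{observation:ballot}
Let $\xi$ be exponential of rate $1$.
Let $S$ be a random walk from $0$ whose step distribution is that of $\xi-1$ or
that of $1-\xi$.
Then for all $y\ge0$ and $k\ge1$,
\[
\Pr\big(S_i\ge-y-2\ln(1+i)\text{ for all }i\le k\big)
=O\big((1+y)/\sqrt k\big).
\]
\end{observation}

\begin{proof}[Proof of Lemma~\ref{lemma:barrier}]
Let $Q$ be the law under which the $E_i$ are independent of rate $\alpha$, and
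let $S_j=\alpha T_j-j$.
Under $Q$, the walk $S$ has steps $\xi-1$.
On the first $j$ variables, the density of the original law with respect to $Q$
is $\alpha^{-j}e^{(\alpha-1)T_j}=2^{-j}e^{\theta S_j}$.
Hence
\[
2^j\Pr(J=j)=\Ex_Q\big[e^{\theta S_j};\,J=j\big].
\]
Whenever $x_i\ge0$, put
\begin{equation}\label{equation:z}
z_i=d-i-h(x_i)=z+S_i-\beta\ln\frac{1+x}{1+x_i}.
\end{equation}
On the event $J=j$ we have $z_0,\dots,z_{j-1}\ge0>z_j$, and therefore
\begin{equation}\label{equation:end}
d-j<h(x_j)<h(x_{j-1})\le d-j+1.
\end{equation}
In particular, $j\le d$ and $1+x_j\ge(1+d-j)/\alpha$.
Also $x\le h(x)\le d$.
Since $z_j<0$ and $\theta\beta=3/2$, equation \eqref{equation:z} yields
\begin{equation}\label{equation:tilt}
2^j\Pr(J=j)\le e^{-\theta z}
\left(\frac{\alpha(1+d)}{1+d-j}\right)^{3/2}Q(J=j).
\end{equation}

We claim that $Q(J=j)=O((1+z)j^{-3/2})$.
Assume $j\ge3$ and let $k=\lfloor j/3\rfloor$.
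For $i\le k$, put $U_i=\alpha(T_j-T_{j-i})$.
The event $J=j$ has three consequences.
\begin{enumerate}
\item[(i)] $S_i\ge-z$ for all $i\le k$, because $z_i\ge0$.
\item[(ii)] $i-U_i\ge-2\ln(1+i)$ for all $i\le k$.
Indeed, $z_j\le z_{j-i}$ gives
\[
U_i-i\le\beta\ln\frac{1+x_{j-i}}{1+x_j}\le\beta\ln(1+U_i/\alpha).
\]
As $\beta/\alpha<1/2$, this forces $U_i\le2i$, and substituting back gives the
claimed bound.
\item[(iii)] $T_j$ lies in a fixed interval of length at most $1$, by
\eqref{equation:end}.
\end{enumerate}
Events (i) and (ii) depend on the first $k$ and the last $k$ of
$E_1,\dots,E_j$, respectively.
By Observation~\ref{observation:ballot}, both hold with probability
$O((1+z)/k)$.
The sum of the remaining $j-2k\ge k$ variables has a gamma density bounded by
$O(k^{-1/2})$, so the conditional probability of (iii) is $O(k^{-1/2})$.
This proves the claim.

Summing \eqref{equation:tilt} over $j$, we obtain the bound
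\[
O\big((1+z)e^{-\theta z}\big)
\sum_{j=1}^{d}\left(\frac1j+\frac1{1+d-j}\right)^{3/2}
=O\big((1+z)e^{-\theta z}\big).
\]
This is $O(2^{-z})$ because $\theta>\ln2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:cell}]
Fix $n$ and let $\Gamma_n=\sup_{d,t}c(d,t)/\Lambda(d,t)$.
This is finite, since $c(d,t)\le n/t\le\Lambda(d,t)$ for $d\le0$, and
$c(d,t)=0$ for $d\ge n$ by bisection.
As $\mu>2$, there is a universal integer $\ell$ with
$\delta:=4\ell^2/W(\ell)\le1/(4C_1)$.
We consider two strategies.

\emph{Resampling.}
Discard all boys who land in the cell up to time $\min\{\ell t,n\}$.
By Observation~\ref{observation:urn}, this costs at most $\ell$ in expectation.
If $\ell t<n$, the gap now consists of some number $q$ of gaps, where
$\Ex[q^2]\le2\ell^2$.
There are enough girls to turn each of them into a
$(d-\lceil\log_2q\rceil,\ell t)$-cell.
By \eqref{equation:W}, the loads of these cells sum to at most
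$2q^2\Lambda(d,t)/W(\ell)$.
Serving them optimally shows that for all $d$ and $t$,
\begin{equation}\label{equation:resample}
c(d,t)\le\ell+\delta\,\Gamma_n\Lambda(d,t).
\end{equation}

\emph{Bisection.}
Suppose that $\Lambda(d,t)\le1$ and $t<n$.
Each $(d',t')$-cell that we create carries a label $x'\ge\ln(n/t')$, and it is
\emph{safe} if $d'\ge h(x')$.
The initial cell has label $x=\ln(n/t)$ and is safe.

Let the first boy to land in a safe cell arrive at time $t''$.
By Observation~\ref{observation:urn}, $t''$ has the law of
$\lceil t'e^{E}\rceil$, where $E$ is exponential of rate $1$.
On seeing $t''$, \DM{} draws $E$ from its conditional law.
If $t''\le n$, then $x'>0$ and so $d'\ge1$.
\DM{} matches the boy to the middle girl of the cell.
This creates two $(d'-1,t'')$-cells, both labeled $x'-E\ge\ln(n/t'')$.
If they are safe, they are treated in the same way.
Otherwise they are served optimally.

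An unsafe cell has load at most $2^{h(x'-E)-d'+1}\le2$.
By \eqref{equation:resample}, it costs at most $\ell+2\delta\Gamma_n$.
Along each of the $2^j$ paths of $j$ successive bisections, the variables $E$
are independent and exponential of rate $1$ (continue the path past unsafe
cells and past time $n$ to define them all).
By Lemma~\ref{lemma:barrier}, the expected number of unsafe cells created is at
most $C_12^{h(x)-d}=C_1\Lambda(d,t)$.
Safe cells discard nobody, so
\begin{equation}\label{equation:bisect}
c(d,t)\le C_1(\ell+2\delta\Gamma_n)\Lambda(d,t).
\end{equation}

Inequality \eqref{equation:bisect} is trivial for $t=n$, and for
$\Lambda(d,t)>1$ it follows from \eqref{equation:resample}.
Hence $\Gamma_n\le C_1\ell+\Gamma_n/2$, and we can take $\Gamma=2C_1\ell$.
\end{proof}

\section{A Surplus of Boys}
In this section there are $n$ girls and $M=\lambda n$ boys.

\begin{theorem}\label{theorem:boys}
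If $\lambda$ exceeds a universal constant and $n\ge\lambda^2$, then
\[
\frac{e^{-2\lambda-6}}{16\lambda}
\le1-\rho_b(n,\lambda n)
\le\exp\!\big(-2\lambda+O(\lambda^{3/4}\ln\lambda)\big).
\]
\end{theorem}

We prove the two inequalities in turn.

\begin{lemma}\label{lemma:boys-negative}
If $\lambda\ge1$ and $n\ge8\lambda$, then
$1-\rho_b(n,\lambda n)\ge e^{-2\lambda-6}/(16\lambda)$.
\end{lemma}
\begin{proof}
Let $Y=\lfloor n/(2\lambda)\rfloor$ and $V=n-Y$.
Generate the random order by giving the boys independent uniform values in
$(0,V)$, where larger values are better.
The \emph{grade} of a boy is his value rounded up.
If girl $i$ is matched to a boy of grade $\kappa$, her \emph{class} is
$\cl(i)=i-\kappa$.
Add sentinel girls $0$ and $n+1$, with grades $0$ and $V+1$ and hence classes
$0$ and $Y$.

For each \emph{level} $y\in\{0,\dots,Y-1\}$ we track an interval $(L,R)$,
initially $(0,n+1)$.
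Whenever a girl $i$ with $L<i<R$ is matched, we set $L=i$ if $\cl(i)=y$, and
$R=i$ if $\cl(i)=y+1$.
Thus $\cl(L)\le y<\cl(R)$ at all times, and no matched girl strictly between
$L$ and $R$ has class $y$ or $y+1$.
The level is \emph{open} while $R-L\ge2$.
Only a boy of grade $L-y$ or $R-1-y$ can close it.
Hence it is open at the end with probability at least $(1-2/V)^M$.

Call the sentinels and the partners of the satisfied boys \emph{good}.
Let $D$ be the number of remaining, \emph{bad}, girls, so that $n-D$ boys are
satisfied.
We claim that at most $4D$ levels are open at the end.

A bad girl is an endpoint for at most two levels, as determined by her class.
This accounts for at most $2D$ levels.
Now take an open level $y$ whose endpoints are both good.
There are consecutive good girls $i<i'$ in $[L,R]$ with $\cl(i)\le y<\cl(i')$.
Grades are nondecreasing along the good girls, so $\cl(i')-\cl(i)\le i'-i$.
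If $i'=i+1$, their classes are $y$ and $y+1$, which is impossible because one
of the two lies strictly between $L$ and $R$.
So $i'-i\ge2$, and the pair $(i,i')$ accounts for at most $i'-i\le2(i'-i-1)$
levels.
The $i'-i-1$ girls between them are bad.
Summing over all such pairs gives at most $2D$ further levels, which proves the
claim.

Therefore $\Ex[D]\ge\frac Y4(1-2/V)^M$.
We have $Y\ge n/(4\lambda)$ and $V-2\ge n(1-\frac3{4\lambda})$, so
$(1-2/V)^M\ge e^{-2M/(V-2)}\ge e^{-2\lambda-6}$.
\end{proof}

\begin{lemma}\label{lemma:boys-positive}
If $\lambda$ exceeds a universal constant and $n\ge\lambda^2$, then
$1-\rho_b(n,\lambda n)\le\exp(-2\lambda+O(\lambda^{3/4}\ln\lambda))$.
\end{lemma}
\begin{proof}
Set
\[
\eta=\lambda^{-1/4},\quad k=\lceil\lambda^{3/4}\rceil,\quad
q=\lceil n/k\rceil,\quad \gamma=\lceil12\lambda^{3/2}\rceil,\quad
\gamma_0=\lceil\eta q\gamma\rceil.
\]
Let $t_0=q\gamma+\gamma_0-1$ and $t_1=\lfloor(1-\eta)M\rfloor$, and define
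\[
p=\frac{\gamma}{t_0+1},\qquad
\omega=\frac{(1-\eta)p}{k+1},\qquad
w_t=\lfloor\omega(t+1)\rfloor.
\]
Since $n\ge\lambda^2$, we have $\gamma_0\ge\gamma$, $t_0=\Theta(\eta M)$, and
$\omega=(1-O(\eta))/n$.
Consequently,
\begin{equation}\label{equation:window}
\frac{w_t}{t+1}\ge\frac{1-O(\eta)}{n}\qquad\text{for all }t\ge t_0.
\end{equation}
Divide the girls into $q$ \emph{blocks} of at most $k$ consecutive girls each.
The algorithm has three phases.

\emph{Phase 1.}
Leave the first $t_0$ boys unmatched.
The union of the best $\gamma_0$ gaps is the \emph{reserve range}.
Divide the other gaps into $q$ \emph{ranges} of $\gamma$ consecutive gaps, and
assign them to the blocks in order of preference.
A range is an interval of the preference order, so it gains a gap whenever a
boy lands in it.

\emph{Phase 2.}
At a time $t_0\le t<t_1$, a block is \emph{active} if it has a free girl, its
range has at least $2w_t$ gaps, and it has never been inactive.
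Suppose that boy $t+1$ lands in one of the worst $w_t$ gaps in the range of an
active block.
Then he is matched to the worst free girl of the block, and the part of the
range below him is removed.
Symmetrically, if he lands in one of its best $w_t$ gaps, he is matched to the
best free girl of the block, and the part above him is removed.
All other boys are left unmatched.

\emph{Phase 3.}
After time $t_1$, every boy who lands in the reserve range is matched to an
arbitrary free girl, as long as one exists.

The pairs formed in Phase~2 are monotone, and their boys are worse than all
boys matched in Phase~3.
So if no girl is free at the end, every boy matched in Phase~2 is satisfied.
It suffices to bound two probabilities:
that a given block has a free girl at time $t_1$, and that fewer than $n$ boys
land in the reserve range in Phase~3.

Consider a range that starts with $\gamma'\in\{\gamma,\gamma_0\}$ gaps.
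Let $X_t$ be its number of gaps at time $t$ divided by $t+1$, and let
$p'=X_{t_0}$.
Let $I_t$ indicate that boy $t+1$ lands in it, so that $I_t$ has conditional
mean $X_t$.
Apart from removals, $X_{t+1}-X_t=(I_t-X_t)/(t+2)$.
A removal deletes at most $w_t$ gaps and so subtracts at most $\omega$.
Thus, after $j$ removals,
\[
p'+N_t-j\omega\le X_t\le p'+N_t,\qquad\text{where }
N_t=\sum_{u=t_0}^{t-1}\frac{I_u-X_u}{u+2}.
\]
Say that the range \emph{deviates} if $|N_t|\ge\eta p'$ for some $t$.
Stopped at the first such time, $N$ is a martingale with increments bounded by
$a=1/(t_0+1)$ and total conditional variance at most $\sigma^2=2p'/(t_0+1)$.
By Freedman's inequality \cite{Fre}, such a martingale reaches $y>0$ with
probability at most $\exp(-y^2/(2\sigma^2+2ay))$.
Applying this to $N$ and $-N$, the range deviates with probability at most
$2e^{-\eta^2\gamma'/6}\le2e^{-2\lambda}$.

If a block has a free girl and its range has not deviated, then
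$X_t\ge(1-\eta)p-(k-1)\omega=2\omega$, so the block stays active.
An active block matches boy $t+1$ with conditional probability $2w_t/(t+1)$.
Hence the probability that the block has a free girl at time $t_1$ without a
deviation is at most $\Pr(Z<k)$, where $Z$ is a sum of independent indicators
with these means.
By \eqref{equation:window}, $\Ex[Z]\ge(2-O(\eta))\lambda$, and so
\[
\Pr(Z<k)\le\lambda^{k}\,\Ex[\lambda^{-Z}]
\le\lambda^{k}e^{-(1-1/\lambda)\Ex[Z]}
\le\exp\!\big(-2\lambda+O(\lambda^{3/4}\ln\lambda)\big).
\]

The reserve range has $p'\ge\eta/2$ and undergoes no removals.
Until it deviates, each boy lands in it with probability at least $\eta/4$.
Phase~3 has at least $\eta M$ steps, and $\eta^2M/4\ge2n$.
By a Chernoff bound, the probability of fewer than $n$ such landings is at most
$2e^{-2\lambda}+e^{-n/4}\le3e^{-2\lambda}$.
Adding the failure probabilities completes the proof.
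\end{proof}

\section{No Surplus}

\subsection{Maximizing the Number of Satisfied Individuals}

\begin{theorem}\label{theorem:short}
For all $m\ge n$, both $\rho_g(n,m)$ and $\rho_b(m,n)$ are at most
$3/4+1/(4n^2)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:reduce}, it suffices to treat \CritG{} with $|G|=|B|=n$.
Let $Z_t$ be the number of girls, free or matched, who are not satisfied at
time $t$.
Then $Z_{t+1}\ge Z_t-1$.
Equality requires that the new boy is matched to a girl who becomes satisfied,
and that no satisfied girl becomes unsatisfied.
Call a gap \emph{promising} if this is possible for a boy who lands in it.

We map the promising gaps injectively to the girls counted by $Z_t$.
If the lower endpoint of the gap is the partner of an unsatisfied girl, map the
gap to her.
Otherwise, map it to a free girl who witnesses that it is promising.
Suppose that two gaps are mapped to the same free girl $g$, and let $b$ be the
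lower endpoint of the better gap.
If $b$ is unmatched or matched below $g$, then he blocks with $g$ once she
receives a boy from the worse gap.
Otherwise, $b$ is matched to a satisfied girl above $g$, who becomes
unsatisfied once $g$ receives a boy from the better gap.
Both cases contradict the choice of $g$.

So there are at most $Z_t$ promising gaps, and the conditional expectation of
$Z_{t+1}$ is at least $Z_t-Z_t/(t+1)$.
In other words, $tZ_t$ is a submartingale.
Since $Z_t\ge n-t$, taking $t=\lfloor n/2\rfloor$ gives
$n\,\Ex[Z_n]\ge t(n-t)\ge(n^2-1)/4$.
\end{proof}

\subsection{Conservative Algorithms}

\begin{theorem}\label{theorem:conservative}
For every sufficiently large $n$, no conservative algorithm is optimal for
\CritG{} in the instance with $|G|=|B|=n$.
\end{theorem}

The next lemma shows that such an algorithm would have to keep the worst girl
for one of the last three boys.
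We then show that doing so is too costly.

\begin{lemma}\label{lemma:last-three}
Let $|G|=|B|=n\ge4$, and let \Alg{} be a deterministic conservative algorithm
that is optimal for \CritG{} among all algorithms.
Then girl $1$ is free at time $n-3$ in every run of \Alg{}.
\end{lemma}
\begin{proof}
Suppose that after some history of length $n-3$, girl $1$ is matched and the
free girls are $g_1<g_2<g_3$.
Every continuation of this history has positive probability.
For a free girl $g$, let $\best(g)$ be the best boy matched below $g$ at this
time.
His partner is satisfied, and every satisfied girl above $g$ has a partner
better than him.

Call a later boy \emph{idle} if he is worse than the partner of girl $1$.
A girl matched to an idle boy is unsatisfied, and a matched girl who blocks
with an idle boy also blocks with the partner of girl $1$.
So we may leave idle boys unmatched and otherwise imitate \Alg{}, without
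changing the set of satisfied girls.
We show that the girls saved in this way allow a strict improvement.

Case (i): the boys $\best(g_1),\best(g_2),\best(g_3)$ are not all the same.
Let boys $n-2$ and $n-1$ be idle.
Then \Alg{} has one free girl $g$ left, whereas we have all three.
Pick $g'$ among them with $\best(g')\ne\best(g)$.
If the last boy lands immediately above $\best(g')$, we match him to $g'$.
This satisfies $g'$ and keeps all satisfied girls satisfied.
\Alg{} matches him to $g$ and has no net gain.
Indeed, if $\best(g)$ is better than $\best(g')$, then $g$ is unsatisfied.
If he is worse, then the partner of $\best(g')$ lies above $g$ and becomes
unsatisfied.

Case (ii): all three are the same boy $b$.
Let boy $n-2$ be idle, and let boy $n-1$, called $x$, land immediately above
$b$.
We match $x$ to $g_2$.
We match the last boy $y$ to $g_1$ if he is worse than $x$, and to $g_3$
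otherwise.
The only satisfied girls that we lose lie above $g_3$ and have partners worse
than $y$, and \Alg{} loses them too.
We satisfy the partner of $x$.
We also satisfy the partner of $y$ whenever $y$ is better than $b$, and
otherwise \Alg{} cannot do so either.
So we never do worse than \Alg{}.
After matching $x$, \Alg{} has only one free girl.
For one of the two gaps adjacent to $x$, it therefore matches $x$ and $y$ in
the wrong order, and then we do strictly better.

Both cases contradict the optimality of \Alg{}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:conservative}]
Let $v=n\rho_g(n,n)$.
By \cite[Theorem 3.1]{BEF}, $v=\Omega(n)$.
Suppose that a conservative algorithm \Alg{} attains $v$.
By fixing its coins, we may assume that it is deterministic.
Let $A$ be the number of girls satisfied at time $n-3$.
Clearly $\Ex[A]\ge v-3$.

We also have $\Ex[A]\le v+3$.
To see this, follow \Alg{} on the first $n-3$ boys, but use girl $i-3$ in place
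of girl $i$, and leave the boy unmatched if $i\le3$.
Then match the last three boys to the three best girls.
This algorithm satisfies at least $A-3$ girls.

Return to \Alg{}, and consider the $\lceil A/2\rceil$ worst girls who are
satisfied at time $n-3$.
At least $A/2$ gaps lie above all of their partners.
So with conditional probability at least $(A/(2n))^3$, each of the last three
boys is better than all these partners.
By Lemma~\ref{lemma:last-three}, one of the last three boys is matched to girl
$1$, and he then blocks with all $\lceil A/2\rceil$ girls.
By Jensen's inequality,
\[
v\le\Ex\!\left[A+3-\frac{A^4}{16n^3}\right]
\le v+6-\frac{(v-3)^4}{16n^3}.
\]
Thus $v=O(n^{3/4})$, a contradiction for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR}
L.~Addario-Berry and B.~Reed.
Minima in branching random walks.
\emph{Ann. Probab.} 37, 2009.

\bibitem{AKL}
I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno.
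Unbalanced random matching markets: the stark effect of competition.
\emph{J. Political Economy} 125, 2017.

\bibitem{ABP}
S.~Assadi, E.~Balkanski, and R.~Paes Leme.
Secretary ranking with minimal inversions.
In \emph{NeurIPS}, 2019. arXiv:1811.06444.

\bibitem{BEF}
Y.~Babichenko, Y.~Emek, M.~Feldman, B.~Patt-Shamir, R.~Peretz, and
R.~Smorodinsky.
Stable secretaries.
In \emph{EC}, 2017. Statement numbers refer to arXiv:1705.01589.

\bibitem{Bra}
M.~Bramson.
Maximal displacement of branching Brownian motion.
\emph{Comm. Pure Appl. Math.} 31, 1978.

\bibitem{Dev}
L.~Devroye.
A note on the height of binary search trees.
\emph{J. ACM} 33, 1986.

\bibitem{Drm}
M.~Drmota.
An analytic approach to the height of binary search trees II.
\emph{J. ACM} 50, 2003.

\bibitem{Fre}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Ann. Probab.} 3, 1975.

\bibitem{GS}
D.~Gale and L.~S. Shapley.
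College admissions and the stability of marriage.
\emph{Amer. Math. Monthly} 69, 1962.

\bibitem{JKM}
V.~Jain, D.~King, and C.~Mizgerd.
The online monotone array completion problem.
arXiv:2606.32015, 2026.

\bibitem{PP}
R.~Pemantle and Y.~Peres.
Critical random walk in random environment on trees.
\emph{Ann. Probab.} 23, 1995.

\bibitem{Pit}
B.~Pittel.
On growing random binary trees.
\emph{J. Math. Anal. Appl.} 103, 1984.

\bibitem{Reed}
B.~Reed.
The height of a random binary search tree.
\emph{J. ACM} 50, 2003.

\end{thebibliography}

\appendix

\section{Missing Proofs}\label{appendix}

\begin{proof}[Proof of Observation~\ref{observation:urn}]
From time $u$ to time $u+1$, the count grows by one with probability
$q_u/(u+1)$.
Hence $\Pr(q_u=1)=\prod_{i=t}^{u-1}\frac{i}{i+1}=t/u$.
In the same step, $\Ex[q_u]$ is multiplied by $\frac{u+2}{u+1}$, and
$\Ex[q_u(q_u+1)]$ is multiplied by $\frac{u+3}{u+1}$.
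Therefore
\[
\Ex[q_u]=\frac{u+1}{t+1}\le\frac ut,\qquad
\Ex[q_u(q_u+1)]=\frac{2(u+1)(u+2)}{(t+1)(t+2)}\le\frac{2u^2}{t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Observation~\ref{observation:ballot}]
Put $f(i)=2\ln(1+i)$.
Let $\tau$ be the first $i$ with $S_i<-y-f(i)$, and let $p_k=\Pr(\tau>k)$.
Given $\tau=i$, the undershoot $-y-f(i)-S_i$ has mean at most $1$.
For steps $\xi-1$ this holds because the steps are at least $-1$, and for steps
$1-\xi$ it holds because $\xi$ is memoryless.
Optional stopping at $\min\{\tau,k\}$ gives
\[
\Ex[S_k;\,\tau>k]=-\Ex[S_\tau;\,\tau\le k]
\le\Ex[1+y+f(\tau);\,\tau\le k].
\]
On the event $\tau>k$ we have $S_k^+\le S_k+y+f(k)$.
Hence
\[
\Ex[S_k^+;\,\tau>k]\le1+y+\Ex[f(\min\{\tau,k\})].
\]
Both $S_k^+$ and the indicator of $\tau>k$ are nondecreasing functions of the
independent steps.
By Harris's inequality they are nonnegatively correlated, so the left-hand side
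is at least $p_k\Ex[S_k^+]$.
By the central limit theorem, $\Ex[S_k^+]=\Omega(\sqrt k)$.
Thus
\begin{equation}\label{equation:bootstrap}
p_k=O(k^{-1/2})\big(1+y+\Ex[f(\min\{\tau,k\})]\big).
\end{equation}
Bounding the expectation by $f(k)$ gives $p_k=O((1+y)k^{-1/2}\ln(1+k))$.
This in turn yields
\[
\Ex[f(\min\{\tau,k\})]=\sum_{i=0}^{k-1}\big(f(i+1)-f(i)\big)p_i
\le\sum_{i\ge0}\frac{2p_i}{i+1}=O(1+y).
\]
Substituting into \eqref{equation:bootstrap} completes the proof.
\end{proof}

\end{document}
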